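# Learning an Asymptotically Linear Drift from $n+1$ Steady States by Generic Noise Modulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— In dimension $n\ge2$, one stationary distribution of a diffusion does not determine its drift. This paper shows that changing the covariance of the additive noise removes the ambiguity. The drift may be any Lipschitz vector field that is asymptotic at infinity to a stable linear one. The intrinsic noise covariance is assumed known and bounded together with two derivatives. For every such system, the stationary densities under almost every choice of $n+1$ constant injected covariances determine the drift among all continuous vector fields. The statement is false with $n$ covariances. With $n+2$ covariances, an unknown constant part of the intrinsic noise is determined as well. Hence, for control-affine systems with such drifts and constant noise matrices, finitely many steady states determine the optimal stationary control problem. With known noise, an explicit estimator recovers the drift at almost every point at the rate $N^{-1/(n+6)}$ from $N$ independent samples per covariance. This exponent is optimal for Lipschitz drifts.**

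***Index Terms*— Control-dependent noise, Fokker–Planck equation, identifiability, noise modulation, optimal stationary control.**

## I. Introduction

Reinforcement learning and approximate dynamic programming seek optimal controllers for systems with unknown dynamics. Continuous-time methods usually learn from the way the state moves between successive measurements [1], [2]. Jiang and Jiang [3], building on Kleinman [4], introduced an unusual form of exploration for linear systems with control-dependent noise. They cycle the additive noise through $n(n+1)/2$ covariances $D_iD_i^T$. Over long windows, their regression reduces to reading the cost matrix $P$ from the steady-state costs $\operatorname{tr}(PD_iD_i^T)$. They left nonlinear systems open. Their scheme suggests a basic question: do the steady states of a *nonlinear* system under a few noise covariances determine its dynamics, and therefore its optimal controller?

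The question matters whenever trajectories cannot be followed, as in destructive measurements of cell populations. A stationary density $\rho$ is unchanged if a field $h$ with $\operatorname{div}(\rho h)=0$ is added to the drift. Existing work avoids this obstruction by restricting the model. The drift is taken to be a gradient in [5] and linear in [6], [7]. Parametric models with interventions on the drift are studied in [8], [9]. The closest nonparametric results, due to Schwank and Drton [10], [11], use a single steady state and structural restrictions on the drift. Other work uses transient distributions [12]. We know of no earlier result that identifies, from steady states under noise modulation, a drift that is arbitrary on bounded sets.

This paper gives such a result. We assume that the drift is Lipschitz and equals $Ax+o(|x|)$ for an unknown Hurwitz matrix $A$, and that the intrinsic noise covariance is bounded with two derivatives. Multiple equilibria, limit cycles and chaos are allowed. We show that, for *every* such system with known intrinsic noise, almost every choice of $n+1$ injected covariances identifies the drift. The injected noise may be arbitrarily weak. We also treat unknown constant noise, give an estimator, and prove that neither the number $n+1$ nor the exponent in the estimator's rate can be improved.

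Recovering coefficients by pointwise linear algebra from several solutions of an elliptic equation is a known technique [13]. So is analytic continuation in a parameter to make the solutions independent [14]. The difficulty here is that there are no boundary data to choose, and independence has no local cause. On a torus, for example, a divergence-free drift has the uniform stationary density for every constant covariance. Our argument uses the behavior at infinity. Under large noise, the local shape of the density contains a term due to $A$ and a term due to the unknown nonlinearity, which may be at least as large. As a function of the covariance, the second term satisfies ultrahyperbolic equations of the type introduced by John [15]. The first does not, so the two cannot cancel.

Section II states the problem and the elliptic theory that we use. Section III presents the algorithm and the identification theorems. Section IV proves the lower bounds and gives an example. Section V concludes.

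We write $\mathbb S$ for the symmetric $n\times n$ matrices and $\mathbb S_+$ for the positive definite ones. Also, $M:M'=\operatorname{tr}(MM')$, $\Delta_W=W:\nabla^2$, and $y\circ z=(yz^T+zy^T)/2$. The ball of radius $r$ about the origin is $B_r$, and Sobolev spaces are written $H^{k,p}$. We fix a cutoff $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. The constant $C$ may change from line to line.

## II. Problem Formulation and Preliminaries

Consider the following nonlinear version of the system in [3]:

$$dx=(f(x)+g(x)u)\,dt+Fu\,dv+D\,dw. \tag{1}$$

Here $x\in\mathbb R^n$ with $n\ge2$, $u\in\mathbb R^m$, the matrices $F,D$ are constant, and $v,w$ are independent Brownian motions. The control objective is to minimize the steady-state expectation of a known cost.

In an experiment, we apply a policy $u=\kappa(x)$ and inject independent noise $(2W)^{1/2}d\bar w$. The constant matrix $W\in\mathbb S_+$ is called a *pattern*. The generator of the resulting process is

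$$\mathcal L_W\varphi=(S(x)+W):\nabla^2\varphi+b(x)\cdot\nabla\varphi, \tag{2}$$

where $b=f+g\kappa$ and $S=\frac12(DD^T+F\kappa\kappa^TF^T)$. Only the stationary distribution is observed. Throughout, $(b,S)$ is any pair satisfying the following assumptions.

*Assumption 1:* The drift $b$ is globally Lipschitz, and $|b(x)-Ax|/|x|\to0$ as $|x|\to\infty$ for some Hurwitz matrix $A$.

*Assumption 2:* The matrix $S(x)$ is positive semidefinite, of class $C^2$, and bounded together with its first two derivatives.

Assumption 1 covers networks with linear decay and saturating interactions, but not superlinear drifts. Assumption 2 holds for constant inputs and for $C^2$ policies that are bounded with two derivatives. It excludes $u=-Kx$ with $FK\ne0$ during the experiments.

Put $\beta=b-\operatorname{div}S$, $\gamma=b-2\operatorname{div}S$, and $q=\operatorname{div}\beta\in L^\infty$. The stationary equation is

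$$\mathcal L_W^*\rho:=\operatorname{div}\big((S+W)\nabla\rho-\beta\rho\big)=0, \tag{3}$$

or, in nondivergence form,

$$(S+W):\nabla^2\rho=\gamma\cdot\nabla\rho+q\rho. \tag{4}$$

Let $P>0$ solve $A^TP+PA=-I$. Then, for some constant $C_0$,

$$\mathcal L_W(x^TPx)\le C_0-|x|^2/2. \tag{5}$$

We use two standard facts.

*Fact 1 ([16, Chs. 1, 2, 4, 5]):* For Lipschitz coefficients and a uniformly positive definite diffusion matrix, (5) implies that (3) has exactly one solution among probability measures. This solution is the stationary law. It has a positive continuous density $\rho_W\in H^{1,2}_{\rm loc}$, and its second moment is at most $2C_0$.

*Fact 2 ([17, Chs. 8, 9]):* Every $H^{1,2}_{\rm loc}$ solution of (3) lies in $H^{2,p}_{\rm loc}$ for all $p<\infty$, and hence in $C^1$. Its $H^{2,p}$ norm on a compact set is controlled by its $L^2$ norm on a neighborhood. Positive solutions satisfy Harnack's inequality. The constants depend only on the sets, $p$, the ellipticity, and local bounds for the coefficients of (3), (4) and for $\nabla S$. On a ball, $(S+W):\nabla^2$ is an isomorphism from $H^{2,p}\cap H_0^{1,p}$ onto $L^p$ for $1<p<\infty$.

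If $b=Ax$ and $S=0$, then $\rho_W$ is the centered Gaussian density with covariance

$$X_W=2\int_0^\infty e^{At}We^{A^Tt}\,dt. \tag{6}$$

The map $W\mapsto X_W$ is a linear bijection of $\mathbb S$.

*Definition 1:* A *design* is a finite list of patterns $W_i$. Write $\rho_i=\rho_{W_i}$. The design *identifies* $b$ if, with $S$ held fixed, $b$ is the only continuous vector field for which every $\rho_i$ solves (3) with $W=W_i$.

No growth condition is imposed on the competing vector field. "Almost every design" refers to Lebesgue measure.

## III. Learning the Drift by Noise Modulation

For a design $(W_0,\dots,W_n)$, let $Z(x)$ be the square matrix with rows $(\rho_i(x),\nabla\rho_i(x)^T)$. Equation (3) gives, almost everywhere,

$$Z(x)\begin{bmatrix}\operatorname{div}b(x)\\ b(x)\end{bmatrix}=\Big[\sum_{j,k}\partial_j\partial_k\big((S+W_i)_{jk}\,\rho_i\big)(x)\Big]_{i=0}^n. \tag{7}$$

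The algorithm below is a sample version of (7).

---

**Algorithm** Drift estimation from steady states

Fix $\theta\in C_c^\infty(B_1)$ with $\theta\ge0$ and $\int\theta=1$. Given a point $x$ and a sample size $N$, set $\delta=N^{-1/(n+6)}$ and $\theta_\delta(y)=\delta^{-n}\theta((y-x)/\delta)$.

1. For each $i=0,\dots,n$, collect $N$ independent samples from $\rho_i$.
2. Let row $i$ of $\hat Z$ be the sample mean of $(\theta_\delta,-\nabla\theta_\delta^T)$.
3. Let $\hat V_i$ be the sample mean of $(S+W_i):\nabla^2\theta_\delta$.
4. If $\det\hat Z\ne0$, let $\hat b(x)$ be the last $n$ entries of $\hat Z^{-1}\hat V$. Otherwise let $\hat b(x)=0$.

---

The main task is to prove that $Z(x)$ is nonsingular. We begin with a comparison principle.

***Lemma 1:*** Let $\zeta\in L^1(\mathbb R^n)\cap C^1(\mathbb R^n)$ solve (3) in an open set $O$.

1. If $O=\mathbb R^n$, then $\zeta$ is a multiple of $\rho_W$.
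2. If $O=\{|x|>1\}$ and $\zeta<0$ on the unit sphere, then $\zeta\le0$ in $O$.

*Proof:* Test (3) with $\varphi\zeta/(\zeta^2+\tau^2)^{1/2}$, where $0\le\varphi\in C_c^\infty(O)$, and let $\tau\to0$. This gives Kato's inequality $\mathcal L_W^*|\zeta|\ge0$ in $O$.

Let $\eta=\max(\zeta,0)$ in $O$ and $\eta=0$ elsewhere. In case 2, $\eta$ vanishes near $\overline B_1$. So in both cases $\mathcal L_W^*\eta$ is a nonnegative measure on $\mathbb R^n$. For $r\ge1$, the functions $\mathcal L_W[\chi(\cdot/r)]$ are uniformly bounded and vanish on $B_r$. Therefore

$$(\mathcal L_W^*\eta)(B_r)\le C\int_{|x|\ge r}\eta\longrightarrow0.$$

Thus $\mathcal L_W^*\eta=0$, and $\eta$ is a multiple of $\rho_W$ by Fact 1. In case 1, apply this to $\pm\zeta$. In case 2, the multiple is zero. ∎

***Lemma 2:*** For every $r$ and every $p<\infty$, the map $W\mapsto\rho_W$ is real analytic from $\mathbb S_+$ into $H^{2,p}(B_r)$, and hence into $C^1(\overline B_r)$.

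*Proof:* Work near a fixed pattern. For $\nu>0$, put $\omega=e^{-\nu x^TPx}$ and $s=2\nu Px$. Let $\mathcal V$ be the Hilbert space with squared norm $\int|\nabla\psi|^2+(1+|x|^2)\psi^2$. It embeds compactly in $L^2$. Define the bounded operator $T_W:\mathcal V\to\mathcal V'$ by

$$\langle T_W\psi,\varphi\rangle=\int\big[(S+W)(\nabla\psi-s\psi)-\beta\psi\big]\cdot(\nabla\varphi+s\varphi).$$

Thus $T_W\psi=-\omega^{-1}\mathcal L_W^*(\omega\psi)$. Integration by parts gives

$$\langle T_W\psi,\psi\rangle=\int\nabla\psi^T(S+W)\nabla\psi+\Big(\frac q2-s^T(S+W)s-\beta\cdot s\Big)\psi^2.$$

Here $-\beta\cdot s=\nu|x|^2(1+o(1))$ at infinity, and $s^T(S+W)s\le C\nu^2|x|^2$. For small $\nu$, it follows that

$$\langle T_W\psi,\psi\rangle\ge c\|\psi\|_{\mathcal V}^2-C\|\psi\|_{L^2}^2$$

with $c>0$. So $T_W$ is Fredholm of index zero. Its range annihilates $\omega$, so its kernel is nontrivial. By Fact 2 and Lemma 1, the kernel is spanned by $\rho_W/\omega$.

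Consider the operator

$$\mathcal B_W(\psi,\lambda)=\Big(T_W\psi+\lambda\omega,\ \int\omega\psi\Big) \tag{8}$$

from $\mathcal V\times\mathbb R$ to $\mathcal V'\times\mathbb R$. It has index zero. If $\mathcal B_W(\psi,\lambda)=0$, pairing with $\omega$ gives $\lambda=0$, and the second component then gives $\psi=0$. Hence $\mathcal B_W$ is invertible. It is affine in $W$, and $(\rho_W/\omega,0)=\mathcal B_W^{-1}(0,1)$. This proves analyticity into $H^{1,2}_{\rm loc}$.

Suppose analyticity holds into $H^{1,p}_{\rm loc}$, and let $\varphi$ be a cutoff. By (4), $(S+W):\nabla^2(\varphi\rho_W)$ is analytic into $L^p$. The inverse of the Dirichlet operator in Fact 2 is also analytic in $W$. So analyticity holds into $H^{2,p}_{\rm loc}$. Sobolev embedding and iteration complete the proof. ∎

Next we study large noise. For $0<\varepsilon\le1$, define

$$R_{\varepsilon,W}(y)=\varepsilon^{-n}\rho_{W/\varepsilon^2}(y/\varepsilon).$$

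This is the stationary density for the pattern $W$, the drift $\varepsilon b(y/\varepsilon)$, and the intrinsic noise $S_\varepsilon(y)=\varepsilon^2S(y/\varepsilon)$. It solves

$$(S_\varepsilon+W):\nabla^2R=\gamma_\varepsilon\cdot\nabla R+q_\varepsilon R, \tag{9}$$

where $\gamma_\varepsilon(y)=\varepsilon\gamma(y/\varepsilon)$ and $q_\varepsilon(y)=q(y/\varepsilon)$. The assumptions give

$$|S_\varepsilon|\le C\varepsilon^2,\qquad|\gamma_\varepsilon(y)|\le C(|y|+\varepsilon),\qquad|q_\varepsilon|\le C. \tag{10}$$

As $\varepsilon\to0$, both $\gamma_\varepsilon(y)$ and $\varepsilon\beta(y/\varepsilon)$ converge locally uniformly to $Ay$. Since $q_\varepsilon$ is the divergence of the latter, $q_\varepsilon\to\operatorname{tr}A$ weak-$*$ in $L^\infty$.

***Lemma 3:*** On each ball, $R_{\varepsilon,W}$ is bounded away from zero and bounded in every $H^{2,p}$, uniformly in $\varepsilon$ and locally uniformly in $W$. As $\varepsilon\to0$, it converges to the centered Gaussian density with covariance $X_W$, in $C^1_{\rm loc}$ and weakly in $H^{2,p}_{\rm loc}$.

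*Proof:* The rescaled generators satisfy (5) with a common constant. By Fact 1, the second moments are bounded, so every sufficiently large ball has mass between $1/2$ and $1$. Harnack's inequality gives upper and lower bounds, and Fact 2 gives the $H^{2,p}$ bounds. By tightness, every limit point is a probability density. It solves (3) with $b=Ay$ and $S=0$, so it is the stated Gaussian. ∎

We now introduce the equations that separate the linear part of the drift from the rest. Write $\partial_Q$ for the derivative in $W$ along $Q\in\mathbb S$. Let $\mathcal J$ be the set of continuous functions $\Phi$ on $\mathbb S_+$ that satisfy, in the sense of distributions,

$$\partial_{yy^T}\partial_{zz^T}\Phi=\partial_{y\circ z}^2\Phi\qquad\text{for all }y,z\in\mathbb R^n. \tag{11}$$

For $\xi\ne0$, the function $1/(\xi^TW\xi)$ belongs to $\mathcal J$, because both sides of (11) equal $2(y\cdot\xi)^2(z\cdot\xi)^2/(\xi^TW\xi)^3$.

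***Lemma 4:*** If $M\in\mathbb S$ and the function $W\mapsto M:X_W^{-1}$ belongs to $\mathcal J$, then $M=0$.

*Proof:* With $Y=X_W^{-1}$, we have $\partial_Q\partial_{Q'}(M:Y)=2\operatorname{tr}(MYX_QYX_{Q'}Y)$. So (11) reads

$$\operatorname{tr}(MYX_{yy^T}YX_{zz^T}Y)=\operatorname{tr}(MYX_{y\circ z}YX_{y\circ z}Y). \tag{12}$$

This polynomial identity holds on an open set of matrices $Y$, and therefore on all of $\mathbb S$.

Suppose first that $A$ is not a multiple of $I$. Take $Y=\xi\xi^T$ and put $G_\xi=2\int_0^\infty e^{A^Tt}\xi\xi^Te^{At}dt$. Then (12) becomes

$$(\xi^TM\xi)\big[(y^TG_\xi y)(z^TG_\xi z)-(y^TG_\xi z)^2\big]=0.$$

For a dense set of $\xi$, the vectors $\xi$ and $A^T\xi$ are independent. For these $\xi$, the matrix $G_\xi$ has rank at least two, and the bracket is nonzero for some $y,z$. Hence $M=0$.

Suppose now that $A=-\lambda I$, so that $X_Q=Q/\lambda$. Given independent vectors $\xi,\eta$, choose $Y>0$ so that they are orthonormal for the inner product $Y^{-1}$. Take $y=Y^{-1}\xi$ and $z=Y^{-1}\eta$. The left side of (12) is zero, and the right side is $(\xi^TM\xi+\eta^TM\eta)/(4\lambda^2)$. Letting $\eta\to0$ gives $M=0$. ∎

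The following lemma is the central step.

***Lemma 5:*** Let $(x_j,h_j)$ be finitely many pairs in $\mathbb R^n\times\mathbb R^n$ such that

$$\sum_jh_j=0,\qquad\sum_jh_j\cdot\nabla\rho_W(x_j)=0\quad\text{for all }W\in\mathbb S_+.$$

Then $M:=\sum_jh_j\circ x_j$ is zero.

*Proof:* Fix $p>n$, with conjugate exponent $p'$. All constants below are locally uniform in $W$.

*Step 1: An integral representation.* The gradient of the fundamental solution of $\Delta_W$ is

$$K_W(y)=c_n(\det W)^{-1/2}(y^TW^{-1}y)^{-n/2}\,W^{-1}y.$$

For compactly supported $\zeta\in H^{2,p}$, we have $\nabla\zeta=K_W*\Delta_W\zeta$. Therefore

$$\Lambda_\varepsilon(\zeta):=\frac1\varepsilon\sum_jh_j\cdot\nabla\zeta(\varepsilon x_j)=\int\Psi_\varepsilon\,\Delta_W\zeta, \tag{13}$$

where

$$\Psi_\varepsilon(y)=\frac1\varepsilon\sum_jh_j\cdot K_W(\varepsilon x_j-y)=\varepsilon^{-n}\Psi_1(y/\varepsilon).$$

The singularities of $\Psi_1$ are $O(|y-x_j|^{1-n})$. Since $\sum h_j=0$, we also have $\Psi_1(y)=O(|y|^{-n})$ at infinity. Scaling gives

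$$\|\Psi_\varepsilon\|_{L^{p'}}\le C\varepsilon^{-n/p},\qquad\int_{B_r}|\Psi_\varepsilon|\,(|y|+\varepsilon)\,dy\le C(r+\varepsilon). \tag{14}$$

Taylor's formula and $\sum h_j=0$ also show that $\Psi_\varepsilon$ converges uniformly on $\{|y|\ge r\}$ as $\varepsilon\to0$, for each $r>0$.

*Step 2: Sources that do not depend on $W$.* We claim that $W\mapsto\int\Psi_\varepsilon\varphi$ belongs to $\mathcal J$ for every fixed bounded $\varphi$ of compact support. If $\varphi$ is smooth, then

$$(K_W*\varphi)(x)=-(2\pi)^{-n}\int\frac{i\xi\,\hat\varphi(\xi)\,e^{ix\cdot\xi}}{\xi^TW\xi}\,d\xi.$$

Because $n\ge2$, this integral and its derivatives in $W$ converge absolutely. So each component satisfies (11). For general $\varphi$, mollify. Convergence in $L^p$ and (14) give locally uniform convergence in $W$, which preserves (11).

*Step 3: Expansion of the density.* Put

$$U_\varepsilon=\frac{R_{\varepsilon,W}}{R_{\varepsilon,W}(0)},\qquad U_0=e^{-y^TX_W^{-1}y/2},\qquad\zeta_\varepsilon=\chi\,(U_\varepsilon-U_0).$$

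The hypothesis, applied to the pattern $W/\varepsilon^2$, gives $\Lambda_\varepsilon(U_\varepsilon)=0$. For small $\varepsilon$, therefore,

$$\Lambda_\varepsilon(\zeta_\varepsilon)=\sum_jh_j^TX_W^{-1}x_j\,U_0(\varepsilon x_j)\longrightarrow M:X_W^{-1}. \tag{15}$$

By (9) and the identity $\Delta_WU_0=Ay\cdot\nabla U_0+(\operatorname{tr}A)U_0$,

$$\Delta_W\zeta_\varepsilon=\chi\,(q_\varepsilon-\operatorname{tr}A)-\chi\,S_\varepsilon:\nabla^2U_\varepsilon+Q_\varepsilon, \tag{16}$$

where

$$\begin{aligned}Q_\varepsilon={}&\chi\big[q_\varepsilon(U_\varepsilon-1)-(\operatorname{tr}A)(U_0-1)+\gamma_\varepsilon\cdot\nabla U_\varepsilon-Ay\cdot\nabla U_0\big]\\&+2\nabla\chi^TW\nabla(U_\varepsilon-U_0)+(U_\varepsilon-U_0)\Delta_W\chi.\end{aligned}$$

Insert (16) into (13). By (10), (14) and Lemma 3, the second term contributes $O(\varepsilon^{2-n/p})$.

The term $Q_\varepsilon$ is supported in $B_2$. The functions $U_\varepsilon$ are uniformly Lipschitz there and equal $1$ at the origin, and the derivatives of $\chi$ vanish on $B_1$. Together with (10), this gives

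$$|Q_\varepsilon(y)|\le C(|y|+\varepsilon).$$

Moreover, $Q_\varepsilon\to0$ weak-$*$, by Lemma 3 and the limits stated after (10). Split $\int\Psi_\varepsilon Q_\varepsilon$ at $|y|=r$. The inner part is at most $C(r+\varepsilon)$ in absolute value, by (14). The outer part tends to zero, because $\Psi_\varepsilon$ converges uniformly there. Since $r$ is arbitrary, $\int\Psi_\varepsilon Q_\varepsilon\to0$. By (14) with $r=2$, this integral is also bounded locally uniformly in $W$.

*Step 4: Conclusion.* Steps 1 and 3 show that

$$\int\Psi_\varepsilon\,\chi\,(q_\varepsilon-\operatorname{tr}A)\longrightarrow M:X_W^{-1}$$

pointwise and locally boundedly on $\mathbb S_+$. The function $q_\varepsilon$ does not depend on $W$, so the left side belongs to $\mathcal J$ by Step 2. By dominated convergence, the limit satisfies (11). Lemma 4 gives $M=0$. ∎

***Theorem 1:*** Under Assumptions 1 and 2, the following hold.

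1. For all but finitely many $x$, the vectors $(\rho_W(x),\nabla\rho_W(x))$, $W\in\mathbb S_+$, span $\mathbb R^{n+1}$.
2. For almost every design of $n+1$ patterns, $Z(x)$ is nonsingular on an open set of full measure, and the design identifies $b$.

*Proof:* Let $E$ be the set of points at which the vectors do not span. For $x\in E$, there is $(\alpha,h)\ne0$ with

$$\alpha\rho_W(x)+h\cdot\nabla\rho_W(x)=0\quad\text{for all }W.$$

By Lemma 3, $\nabla\log\rho_{W/\varepsilon^2}(x)=O(\varepsilon)$. Hence $\alpha=0$ and $h\ne0$.

Suppose $E$ is nonempty. Among all such pairs $(x,h)$, choose $(x_1,h_1),\dots,(x_r,h_r)$ so that the $h_j$ form a basis of the span of all the vectors $h$ that occur. For any such pair, write $h=\sum c_jh_j$ with $c\ne0$. Lemma 5, applied to $(x,h)$ and the pairs $(x_j,-c_jh_j)$, gives

$$\Big(\sum_jc_jh_j\Big)\circ x=\sum_jc_j\,h_j\circ x_j. \tag{17}$$

Let $E_{\mathbb C}\supset E$ be the set of $x\in\mathbb C^n$ for which (17) has a solution $c\in\mathbb C^r\setminus\{0\}$. It is defined by the vanishing of minors, so it is algebraic.

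For complex vectors, $h\circ x=0$ forces $h=0$ or $x=0$, since the associated quadratic form is a product of two linear forms. By compactness, the left side of (17) has norm at least $C^{-1}|c||x|$. The right side has norm at most $C|c|$. Thus $E_{\mathbb C}$ is bounded. A bounded complex algebraic set is finite, which proves part 1.

For $x\notin E$, the determinant $\det Z(x)$ is an analytic function of the design by Lemma 2, and it is not identically zero. Since $\mathbb S_+^{n+1}$ is connected, its zero set has measure zero. By Fubini's theorem, almost every design has $\det Z(x)\ne0$ for almost every $x$. This set of points is open.

Fix such a design, and suppose that the continuous field $b+h$ has the same stationary densities. Then $\operatorname{div}(\rho_ih)=0$ for each $i$. For $\varphi\in C_c^\infty$, test the equation for $\rho_0$ with $\varphi\rho_i/\rho_0$, test the equation for $\rho_i$ with $\varphi$, and subtract. This gives

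$$h\cdot\nabla(\rho_i/\rho_0)=0,\qquad i=1,\dots,n.$$

These $n$ gradients are independent wherever $\det Z\ne0$. Hence $h=0$. ∎

The finite exceptional set can be nonempty. If $b$ is odd and $S$ is even, then $\nabla\rho_W(0)=0$ for every $W$.

One more pattern removes the need to know the constant part of the noise.

***Theorem 2:*** Under Assumptions 1 and 2, almost every design of $n+2$ patterns has the following property. Let $h$ be locally Lipschitz and let $\Sigma\in\mathbb S$ be constant. If every $\rho_i$ solves (3) with $(b,S)$ replaced by $(b+h,S+\Sigma)$, then $\Sigma=0$ and $h=0$.

*Proof:* Let $c_0(x),\dots,c_{n+1}(x)$ be the signed maximal minors of the matrix with rows $(\rho_i,\nabla\rho_i^T)$. Then $\sum c_i\rho_i=0$ and $\sum c_i\nabla\rho_i=0$. Put $\Gamma=\sum c_i\nabla^2\rho_i$. Subtracting the two stationary equations gives

$$\Sigma:\nabla^2\rho_i=h\cdot\nabla\rho_i+\rho_i\operatorname{div}h,$$

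so $\Sigma:\Gamma=0$ almost everywhere. By Theorem 1, it suffices to find test functions $\varphi_k$ such that the matrices $\int\varphi_k\Gamma$ form a basis of $\mathbb S$ for almost every design. By Lemma 2, it suffices to do this for one design.

First compute $\Gamma$ for Gaussian densities with inverse covariances $Y_i=X_I^{-1}+\tau E_i$, where

$$E_0=0,\qquad E_i=e_ie_i^T\ \ (1\le i\le n),\qquad E_{n+1}=2I.$$

For small $\tau>0$, we have $Y_i=X_{W_i}^{-1}$ with $W_i\in\mathbb S_+$. At a point $x$ with no zero coordinate, put $\mu_i=c_i\rho_i$. Then $\sum\mu_i=0$ and $\sum\mu_iE_ix=0$. Also $\mu_{n+1}\ne0$, because the first $n+1$ rows are independent. It follows that $\mu_i=-2\mu_{n+1}$ for $1\le i\le n$, and so $\sum\mu_iE_i=0$. Therefore

$$\Gamma(x)=\sum_i\mu_i(Y_ixx^TY_i-Y_i)=\tau^2\mu_{n+1}\big(4xx^T-2\operatorname{diag}(x_1^2,\dots,x_n^2)\big).$$

These matrices span $\mathbb S$, so suitable test functions exist in the Gaussian case.

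By Lemma 3, the minors formed from the $R_{\varepsilon,W_i}$ converge locally uniformly, and the Hessians converge weakly. Hence the design $(W_i/\varepsilon^2)$, with rescaled test functions, works for small $\varepsilon$. ∎

***Corollary 1:*** In (1), let $f$ satisfy Assumption 1, and let $g$ be Lipschitz with $g(x)=o(|x|)$. Suppose that $f,g,F,D$ are all unknown. For almost every design of $n+2$ patterns, the stationary laws under the constant inputs

$$u=0\quad\text{and}\quad u=e_j+e_k\ \ (1\le j\le k\le m)$$

determine the generator of (1) for every input, among all systems (1) with locally Lipschitz coefficients. They therefore determine the steady-state cost of every policy for which it is defined, the optimal cost, and the set of optimal policies. If only $f$ is unknown, as in [3], almost every design of $n+1$ patterns with $u=0$ suffices.

*Proof:* For each listed input, Theorem 2 determines $f+gu$ and $DD^T+Fuu^TF^T$. The listed inputs include zero and span $\mathbb R^m$, and the matrices $uu^T$ span the symmetric $m\times m$ matrices. So both coefficients are determined for every $u$. The last statement follows from Theorem 1. ∎

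We now return to the algorithm.

***Theorem 3:*** Let Assumptions 1 and 2 hold with $S$ known, and let $\det Z(x)\ne0$. For every $\alpha>0$ there is a constant $C$ such that, for all large $N$,

$$\mathbb P\big[\,|\hat b(x)-b(x)|\le CN^{-1/(n+6)}\big]\ge1-\alpha.$$

By Theorem 1, this applies to almost every design at almost every $x$.

*Proof:* Row $i$ of $\mathbb E\hat Z$ is $\int\theta_\delta\,(\rho_i,\nabla\rho_i^T)$, so $\mathbb E\hat Z\to Z(x)$. Stationarity gives

$$\mathbb E\hat V_i=-\int\rho_i\,b\cdot\nabla\theta_\delta=\int\theta_\delta\,(\rho_i\operatorname{div}b+b\cdot\nabla\rho_i).$$

Put $d=\int\theta_\delta\operatorname{div}b$, which is bounded. Since $b$ is Lipschitz and $\rho_i\in C^1$,

$$\mathbb E\hat V=(\mathbb E\hat Z)\begin{bmatrix}d\\ b(x)\end{bmatrix}+O(\delta).$$

Every entry of $\hat Z$ and $\hat V$ has variance $O(N^{-1}\delta^{-n-4})=O(\delta^2)$. Chebyshev's inequality and the invertibility of $Z(x)$ complete the proof. ∎

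## IV. Lower Bounds and an Example

We first show that $n+1$ cannot be reduced for any smooth system in the class.

***Theorem 4:*** Let $b,S$ be smooth and satisfy Assumptions 1 and 2. No design of fewer than $n$ patterns identifies $b$. There is also a nonempty open set of designs of $n$ patterns that do not identify $b$. In both cases, the competing drift differs from $b$ by a smooth field of compact support.

*Proof:* Index the patterns from zero, and put $\ell_i=\log(\rho_i/\rho_0)$. It suffices to find a nonzero smooth field $J$ of compact support with $\operatorname{div}J=0$ and $J\cdot\nabla\ell_i=0$ for all $i$. The drift $b+J/\rho_0$ then has the same stationary densities. Recall that the generalized cross product of $n-1$ gradients is divergence free and orthogonal to each factor.

With fewer than $n$ patterns, there are at most $n-2$ functions $\ell_i$ with $i\ge1$. By the constant rank theorem, on some open set there are coordinates $y_1,\dots,y_n$ in which these functions depend only on $y_1,\dots,y_{n-2}$. Take

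$$J=\nabla y_1\times\dots\times\nabla y_{n-2}\times\nabla\varphi,$$

where $\varphi$ is a nonzero bump function in that set.

With $n$ patterns, suppose there are a ball $B$ and a point $x_*\in B$ such that

$$\ell_1(x_*)>\max_{\partial B}\ell_1,\qquad(\nabla\ell_1\times\dots\times\nabla\ell_{n-1})(x_*)\ne0. \tag{18}$$

Choose a smooth function $\varphi$ on $\mathbb R$ that is nonzero at $\ell_1(x_*)$ and vanishes near $\ell_1(\partial B)$. Take $J=\varphi(\ell_1)\,\nabla\ell_1\times\dots\times\nabla\ell_{n-1}$ in $B$, and $J=0$ outside.

Condition (18) is open in the design by Lemma 2. Consider Gaussian densities with inverse covariances

$$Y_0=X_I^{-1},\qquad Y_1=Y_0+\tau I,\qquad Y_i=Y_0+\tau e_ie_i^T\ \ (2\le i\le n-1),$$

where $\tau>0$ is small. They satisfy (18) with $x_*=(1,\dots,1)$ and $B=B_n$. By Lemma 3, (18) holds for the corresponding design $(W_i/\varepsilon^2)$ when $\varepsilon$ is small, after rescaling $x_*$ and $B$. ∎

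Next we show that no design improves the exponent in Theorem 3 uniformly over Lipschitz drifts.

***Theorem 5:*** Let $b,S$ be smooth and satisfy Assumptions 1 and 2. Fix a point $x$ and any design $(W_1,\dots,W_k)$. There are $c>0$ and, for all large $N$, a compactly supported $1$-Lipschitz field $h$ with the following property. For at least one of the drifts $b$ and $b+h$, any given estimator based on $N$ independent samples per pattern has error at least $cN^{-1/(n+6)}$ at $x$ with probability at least $1/4$.

*Proof:* Translate $x$ to the origin, and put $a_i=S(0)+W_i$. For $\varphi\in C_c^\infty(B_1)$, define

$$H_0=(\partial_2\varphi,-\partial_1\varphi,0,\dots,0),\qquad H=\Delta_{a_1}\cdots\Delta_{a_k}H_0.$$

Choose $\varphi$ so that $H(0)\ne0$ and $H$ is $1$-Lipschitz. The functions $\Theta_i=\nabla\rho_i(0)\cdot\prod_{j\ne i}\Delta_{a_j}H_0$ are supported in $B_1$, have integral zero, and satisfy $\Delta_{a_i}\Theta_i=H\cdot\nabla\rho_i(0)$.

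With $\delta=N^{-1/(n+6)}$ and $0<\sigma\le1$, set

$$h=\sigma\delta H(\cdot/\delta),\qquad z_i=\sigma\delta^3\Theta_i(\cdot/\delta),\qquad\eta=\sigma\delta^{3+n/2}.$$

Mark the quantities belonging to $b+h$ with a tilde. Since $\operatorname{div}h=0$, the residual $r_i=\tilde{\mathcal L}_{W_i}^*(\rho_i+z_i)$ is

$$r_i=-h\cdot(\nabla\rho_i-\nabla\rho_i(0))+(S-S(0)):\nabla^2z_i-(\gamma+h)\cdot\nabla z_i-qz_i.$$

It is supported in $B_\delta$ and is $O(\sigma\delta^2)$. Its integral is zero, because it is the divergence of a compactly supported field. Poincaré's inequality on $B_\delta$ gives $\|r_i/\omega\|_{\mathcal V'}\le C\eta$.

Adding $h$ changes the operator (8) by $O(\delta)$ in norm, so its inverse stays bounded. Hence $\|(\tilde\rho_i-\rho_i-z_i)/\omega\|_{\mathcal V}\le C\eta$. Since $\|z_i\|_{L^2}\le C\eta$, we obtain

$$\|\tilde\rho_i-\rho_i\|_{L^2(B_2)}\le C\eta.$$

This difference solves (3) outside $B_\delta$. By Fact 2, $|\tilde\rho_i-\rho_i|<C\eta\rho_i$ on the unit sphere. Lemma 1, applied to $\pm(\tilde\rho_i-\rho_i)-C\eta\rho_i$, extends the bound to $|x|>1$. Therefore

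$$\int\frac{(\tilde\rho_i-\rho_i)^2}{\rho_i}\le C\eta^2=\frac{C\sigma^2}{N}.$$

For small fixed $\sigma$, the two laws of the whole sample are at total variation distance at most $1/2$. The two drifts differ by $\sigma\delta|H(0)|$ at the origin. Le Cam's two-point bound [18, Ch. 2] completes the proof. ∎

*Example:* Correlated noise cannot be dispensed with. Let $S=0$ and $b_j(x)=-\Phi'(x_j)$, where $\Phi$ is smooth, vanishes on $[-1,1]$, and equals $t^2/2$ for $|t|\ge2$. For every diagonal pattern,

$$\rho_W(x)\propto\prod_je^{-\Phi(x_j)/W_{jj}}.$$

This density is constant on the cube $[-1,1]^n$. So any divergence-free field supported in the cube is invisible to *all* diagonal patterns. By Theorem 1, almost every design of $n+1$ unrestricted patterns detects every such field that is continuous and nonzero.

## V. Conclusion

For Lipschitz drifts that are asymptotically linear and stable at infinity, and known intrinsic noise that is bounded with two derivatives, $n+1$ generic noise patterns determine the drift from steady states alone. The number of patterns and the exponent of the pointwise estimation rate are both sharp. Thus noise modulation, which [3] used to evaluate a quadratic cost, determines the whole optimal stationary control problem for the nonlinear systems of Corollary 1. The results do not quantify the conditioning of $Z(x)$. Superlinear drifts, unbounded noise coefficients during the experiments, and unknown state-dependent noise remain open.
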